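# ONLINE CONVEX OPTIMIZATION IN AN ARBITRARY METRIC: A CHAINING APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online optimization on a convex subset of $\mathbb R^d$ with convex losses that are 1-Lipschitz in an arbitrary metric, such as a Riemannian distance adapted to their singularities. Our only condition on the metric is that its balls are bounded subsets of $\mathbb R^d$. With one exact subgradient per round, we obtain dynamic regret $\tilde{\mathcal O}(\sqrt{dTD(D+P)})$ against every comparator sequence of path length $P$ that stays within distance $D\ge1$ of a base point. The algorithm needs no regularizer matched to the metric. It uses only a bound on the growth of the losses, and $P$ may be measured in the best metric in hindsight. More generally, for $d\ge 80\log T$, we determine the worst-case rate over Riemannian metrics, up to logarithmic factors, for comparators of bounded $p$-variation. Its exponent in $T$ agrees with that of normed spaces only for $p=1$. For bounded losses on a well-rounded body, the method runs in randomized polynomial time.

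## 1 INTRODUCTION

The guarantees of online convex optimization are usually expressed through distances. For Lipschitz losses on a Euclidean set of diameter $D$, the optimal regret against a fixed action is of order $D\sqrt T$. Against a moving comparator of path length $P$, it is of order $\sqrt{TD(D+P)}$ [18, 21].

Many losses, including Poisson log-likelihoods, are not Lipschitz in any norm. Antonakopoulos, Belmega and Mertikopoulos [2] observed that they may still be Lipschitz in a Riemannian metric, and they proved $\mathcal O(\sqrt T)$ static regret under this condition. Their method needs a regularizer that is strongly convex relative to the metric, and their bound depends on its Bregman divergence. This divergence can be exponentially larger than the Riemannian distance for every choice of regularizer (Example 1). This leaves a basic question: *are convexity and Lipschitz continuity in some metric enough, by themselves, for regret bounds in that metric?*

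**Our approach and contributions.** We show that they are, in finite dimension, with exact subgradients, and for metrics whose balls are bounded in $\mathbb R^d$.

1. One algorithm attains $\tilde{\mathcal O}(\sqrt{dTD(D+P)})$ regret for all comparator sequences at once (Theorem 1). It needs no curvature bound, doubling condition or convexity of balls. It does not even use the metric, apart from the distance to a base point.
2. Against a fixed action in a ball of known radius $D$, the worst-case rate over metrics is $\Theta(D\sqrt{dT})$ for $T\ge d\ge2$, with no logarithm (Theorems 2 and 3).
3. For comparators of $p$-variation $V$ and $d\ge80\log T$, the worst-case rate is, up to logarithmic factors,
$$\min\Big\{DT,\ D\sqrt{dT}+(dD)^{\frac1{p+1}}(TV)^{\frac p{p+1}}\Big\}.$$
The lower bound uses a smooth Riemannian metric that is known to the optimizer.
4. For bounded losses on a well-rounded body, the algorithm has a randomized polynomial-time implementation (Theorem 4).

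There are two obstacles. A general metric has no useful covering numbers, even in the plane. Moreover, the linearization of a Lipschitz convex function need not be Lipschitz. We address both by a chaining method that needs only *one-sided* approximations of the comparator's loss, which convexity supplies.

**Related work.** The closest work is [2], together with the related theories of relative continuity [15] and relative Lipschitz continuity [20]. These results give bounds in terms of a reference function. They have no explicit dimension factor, and [2] allows a noise model that we do not treat. Self-concordant barriers give strong static guarantees for their own Hessian metrics [1].

With full information, continuous exponential weights has static regret $\mathcal O(\sqrt{dT\log T})$ on bounded convex losses [4]. We use its volume argument, which comes from universal portfolios [3, 8].

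Optimal dynamic regret is known in Euclidean space [18]. It has been extended to unbounded domains [12], quadratically growing losses [13] and movement costs [17], always with path length measured by a norm. The bounds of [11] concern geodesically convex losses on manifolds and depend on curvature. Here convexity has its ordinary meaning.

Our method builds on online chaining [6, 10] and on multiscale decompositions of the comparator [19]. Those methods use two-sided control of increments in a given geometry. We couple consecutive scales by matching means, a relaxation familiar from expectation propagation [16]. The final aggregation step is a variant of multiscale expert algorithms [5, 7, 9].

## 2 PROBLEM SETUP

Let $\mathcal X\subseteq\mathbb R^d$ be convex, and fix a horizon $T\ge2$. In round $t$:

1. The optimizer selects $X_t\in\mathcal X$.
2. It suffers $f_t(X_t)$, where $f_t\colon\mathcal X\to\mathbb R$ is convex.
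3. It observes one subgradient $v_t\in\partial f_t(X_t)$.

We assume that the losses are subdifferentiable on $\mathcal X$, which is automatic if $\mathcal X$ is open. They may be unbounded near its boundary. The *dynamic regret* against $u=(u_1,\dots,u_T)\in\mathcal X^T$ is
$$\operatorname{Reg}(u)=\sum_{t=1}^T[f_t(X_t)-f_t(u_t)].$$

**A note on notation.** The letters $C,c$ denote positive universal constants, and $[z]_+=\max\{z,0\}$. The unit Euclidean ball of $\mathbb R^n$ is $\mathbb B^n$. Uniform measures on convex sets are taken relative to their affine hulls. To *tilt* a probability measure by a function $H$ is to multiply it by $e^H$ and normalize.

## 3 LIPSCHITZ CONTINUITY IN AN ARBITRARY METRIC

We separate what the algorithm must know from what is used only in its analysis.

**Definition 1.** Fix $x_0\in\mathcal X$. An *envelope* is a function $W\colon\mathcal X\to[0,\infty)$ with $W(x_0)=0$, whose sublevel sets are bounded in $\mathbb R^d$, and such that
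$$|f_t(x)-f_t(x_0)|\le W(x)\qquad\text{for all }t,x.$$
A pseudometric $\rho$ is *admissible* if $|f_t(x)-f_t(x')|\le\rho(x,x')$ for all $t,x,x'$.

The optimizer is given $W$ but not $\rho$. We may therefore always use the smallest admissible pseudometric,
$$\rho^*(x,x')=\max_t|f_t(x)-f_t(x')|,$$
which is determined only after the last round.

If the losses are Riemann–Lipschitz with constant $G$ for a metric $g$, as in [2], we can take $\rho=G\operatorname{dist}_g$ and $W=\rho(x_0,\cdot)$. The sublevel sets are bounded if $\mathcal X$ is bounded or if $g\succcurlyeq\mu I$ for some $\mu>0$, as assumed in [2]. Some such condition is needed. On $\mathbb R_+$ with the discrete metric, the losses $[1-x/L_t]_+$ with $L_t\gg X_t$ force linear regret.

For $p\ge1$, the *$p$-variation* of a comparator is
$$V_p(u)=\max_{t_0<\dots<t_n}\Big(\sum_{i=1}^n\rho(u_{t_{i-1}},u_{t_i})^p\Big)^{1/p}.$$
In particular, $V_1$ is its path length.

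**Example 1** (Distance and divergence). Take the Poincaré metric $g(x)=x^{-2}$ on $(0,1]$. A regularizer $h$ in the sense of [2], with modulus $\kappa$, has divergence $D_h(x_0,x)\ge\kappa(x_0-x)^2/(2x^2)$. Convexity gives $D_h(x_0,x)\le(h'(x_0)-h'(x))(x_0-x)$. Hence, for $u<x_0$,
$$D_h(u,x_0)=\int_u^{x_0}[h'(x_0)-h'(x)]\,dx\ge\frac\kappa2(e^\Delta-1-\Delta),\qquad\Delta=\operatorname{dist}_g(x_0,u).$$
For large $\Delta$, the tuned bound of [2] is thus at least of order $e^{\Delta/2}\sqrt T$. Ours is $\tilde{\mathcal O}(\Delta\sqrt T)$.

## 4 ALGORITHMS

### 4.1 THE CHAINED LEARNER

The basic component plays an auxiliary game on a bounded convex set $\mathcal K\subset\mathbb R^d$. It proposes $x_t\in\mathcal K$, receives an affine function $\theta_t$ that is nonnegative on $\mathcal K$, and earns $\min\{\theta_t(x_t),1\}$. No upper bound on $\theta_t$ is assumed.

Its parameters are:

- a point $m_0\in\mathcal K$;
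- positive weights $\omega_1,\dots,\omega_J$ with sum $1$;
- partitions $\mathcal I_1,\dots,\mathcal I_J$ of $\{1,\dots,T\}$ into intervals, each refining the previous one.

Put $\tau_j=1200/\omega_j$. The learner maintains probability measures $q_1,\dots,q_J$ on pairs $(a,b)\in\mathcal K^2$. The measure $q_j$ links a guess $a$ of the comparator at scale $j-1$ to a guess $b$ at scale $j$. Each round has four steps.

**1. Restart.** If $t$ begins an interval of $\mathcal I_j$, make $q_j$ uniform.

**2. Match.** With $\lambda_0=\lambda_J=0$, choose $\lambda_1,\dots,\lambda_{J-1}$ to minimize
$$\Lambda(\lambda)=\sum_{j=1}^J\tau_j\log\mathbb E_{q_j}\exp\frac{\langle\lambda_j,b\rangle-\langle\lambda_{j-1},a\rangle}{\tau_j}.\tag{1}$$
Tilt each $q_j$ by its exponent in (1), and set $m_j=\mathbb E_{q_j}[b]$.

**3. Propose.** Output $x_t=\frac12\sum_{j=1}^J\omega_j(m_{j-1}+m_j)$, and receive $\theta=\theta_t$.

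**4. Update.** If $\theta(x_t)\ge1$, do nothing. Otherwise call an index $j\ge1$ *tame* if $\theta(m_j)\le4$. The index $0$ is never tame. Set
$$\alpha_j=\begin{cases}\sum_{i>j}\omega_i&\text{if $j$ is tame,}\\0&\text{otherwise,}\end{cases}
\qquad
\phi_j(a,b)=\begin{cases}\min\{\theta(a),\theta(b)\}&\text{if $j-1$ and $j$ are tame,}\\1&\text{otherwise.}\end{cases}$$
Tilt $q_j$ by $H_j/\tau_j$, where
$$H_j(a,b)=\omega_j\phi_j(a,b)+\alpha_j\theta(b)-\alpha_{j-1}\theta(a).\tag{2}$$

All tilts are concave, so every $q_j$ remains log-concave. Appendix A shows that (1) has a minimizer, and that $\mathbb E_{q_{j+1}}[a]=m_j$ for $1\le j<J$ after Step 2.

### 4.2 FEEDBACK AND AGGREGATION

Let $\mathcal K_r=\operatorname{conv}\{W\le r\}$. From the observed subgradient, form
$$A_t(x)=\langle v_t,X_t-x\rangle,\qquad c_t=\inf_{x\in\mathcal X}[A_t(x)+W(x)],\qquad\theta^r_t(x)=\frac{A_t(x)-c_t+r}{2r}.\tag{3}$$
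The affine function $\theta^r_t$ is nonnegative on $\{W\le r\}$, and hence on $\mathcal K_r$.

We run one chained learner for each pair $i=(r,J)$ with $r\in\{1,2,4,\dots,2^T\}$ and $1\le J\le\lceil\log_2T\rceil$. It works on $\mathcal K_r$ with $m_0=x_0$, and it receives $\theta^r_t$. Its weights are $\omega_j\propto2^j$, and $\mathcal I_j$ consists of the level sets of $t\mapsto\lceil2^jt/T\rceil$.

Let $N$ be the number of learners and $x_{t,i}$ their proposals. Define
$$\beta_i=2r\max\Big\{1,\sqrt{T/\log(2rT)}\Big\},\qquad Z_{t,i}=\min\{A_t(x_{t,i})-c_t,\ r\}\in[-r,r],$$
and $S_{t,i}=\beta_i\sum_{s\le t}\log(1+Z_{s,i}/\beta_i)$. The optimizer plays
$$X_t=\sum_i\pi_{t,i}x_{t,i},\qquad\pi_{t,i}=\frac1{N\beta_i}\exp\frac{S_{t-1,i}-\zeta_t}{\beta_i},\tag{CEW}$$
where $\zeta_t$ is the unique number for which $\sum_i\pi_{t,i}=1$. We call this deterministic method *chained exponential weights*.

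## 5 ANALYSIS AND RESULTS

### 5.1 REGRET ANALYSIS

**Theorem 1.** *Run (CEW) on convex losses with envelope $W$. For every comparator $u$, every admissible pseudometric and every $p\ge1$,*
$$\operatorname{Reg}(u)\le C\Big[D\sqrt{T(d\log^2T+\log D)}+(dD)^{\frac1{p+1}}\big(TV_p(u)\big)^{\frac p{p+1}}\log^{3/2}T\Big],\tag{4}$$
*where $D=\max\{1,\max_tW(u_t)\}$. In addition, $\operatorname{Reg}(u)\le CDT$.*

For $p=1$ this is the bound announced in the introduction. If the comparator is fixed and the radius is known, the logarithms can be removed.

**Theorem 2.** *Let $T\ge d$ and $D>0$, and suppose that the convex losses have envelope $W$. A single chained learner on $\mathcal K_D$, with feedback (3), guarantees*
$$\sum_{t=1}^T[f_t(X_t)-f_t(x)]\le CD\sqrt{dT}\qquad\text{whenever }W(x)\le D.$$

Both theorems follow from an estimate for the auxiliary game. Choose numbers $1\ge\varepsilon_1\ge\dots\ge\varepsilon_J>0$, and an *anchor* $a_{j,I}\in\mathcal K$ for each $j$ and $I\in\mathcal I_j$. For $t\in I$, let $\sigma_{t,j}$ be uniform on $(1-\varepsilon_j)a_{j,I}+\varepsilon_j\mathcal K$.

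**Proposition 1.** *For any real numbers $y_t\le1$, put $e_j=\sum_t\mathbb E_{x\sim\sigma_{t,j}}[y_t-\theta_t(x)]_+$. The chained learner satisfies*
$$\sum_{t=1}^T\big[y_t-\min\{\theta_t(x_t),1\}\big]\le2\omega_1T+\sum_{j=2}^J\omega_j(e_{j-1}+e_j)+2400\,d\sum_{j=1}^J\frac{|\mathcal I_j|}{\omega_j}\log\frac1{\varepsilon_j}.\tag{5}$$

The errors $e_j$ count only rounds in which a point earns *less* than the target. Linearizing a convex loss can only increase earnings, and shrinking an anchor into $\mathcal K$ can decrease them only slightly. Either operation may destroy Lipschitz continuity, but (5) does not need it.

### 5.2 LOWER BOUNDS

**Theorem 3.** *Let $D,V>0$ and $p\ge1$. In each case below there is a convex body in $\mathbb R^d$ with a smooth Riemannian metric of diameter at most $D$ for which the stated lower bound holds. It applies to every randomized optimizer that knows the metric and observes entire losses, on some fixed sequence of convex 1-Lipschitz losses.*

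a) *If $d\ge2$, the expected regret against some constant comparator is at least $cD\min\{T,\sqrt{dT}\}$.*

b) *If $d\ge80\log T$, the expected regret against some comparator with $V_p(u)\le V$ is at least*
$$c\min\Big\{DT,\ D\sqrt{dT}+(dD)^{\frac1{p+1}}(TV)^{\frac p{p+1}}\Big\}.$$

For a fixed norm, comparators of bounded $p$-variation have sup-norm entropy of order $d\varepsilon^{-p}$, up to logarithms. Standard chaining [6] then gives the exponent $\max\{1/2,1-1/p\}$ in $T$. This is strictly smaller than $p/(p+1)$ for every $p>1$. Thus, among the $p$-variations, path length is the only one whose rate carries over to all Riemannian metrics with polynomial dependence on the dimension.

### 5.3 RUNNING TIME

**Theorem 4.** *Let $\mathcal X$ be a convex body given by a membership oracle, with $\mathbb B^d\subseteq\mathcal X\subseteq R\,\mathbb B^d$. Suppose that every loss is convex and satisfies $\sup f_t-\inf f_t\le1$. For every $\gamma\in(0,1)$, a randomized version of (CEW) satisfies (4) with $D=1$, with probability at least $1-\gamma$. It uses one subgradient per round and $\operatorname{poly}(d,T,R,\log(1/\gamma))$ membership queries and real-number operations.*

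## 6 APPLICATION TO POISSON INVERSE PROBLEMS

Consider tracking an image in $\mathcal X=(0,1]^d$ under the normalized Poisson losses
$$f_t(x)=\langle h_t,x\rangle-b_t\log\langle h_t,x\rangle,$$
where $h_t\in\mathbb R^d_+\setminus\{0\}$, $\|h_t\|_1\le1$ and $b_t\in[0,1]$. The function $s\mapsto e^s-b_ts$ is 1-Lipschitz for $s\le0$. Hence $W(x)=\max_i|\log x_i|$ is an envelope at $x_0=(1,\dots,1)$, and
$$\rho(x,x')=\max_t\big|\log\langle h_t,x\rangle-\log\langle h_t,x'\rangle\big|$$
is admissible.

If the comparator's pixels are at least $e^{-D}$, where $D\ge1$, Theorem 1 gives regret $\tilde{\mathcal O}(\sqrt{dTD(D+V_1)})$. Here $V_1$ counts only relative changes in the measured intensities. Motion that the measurements cannot detect is free, although the optimizer is not told the vectors $h_t$ in advance.

## 7 CONCLUDING REMARKS

In finite dimension, the usual path-length guarantee extends to every metric with bounded balls, at the cost of $\sqrt d$ and logarithmic factors. Our optimality statements concern the worst case over metrics, and particular metrics can admit smaller regret. We do not know which logarithms in (4) are necessary. Our analysis also uses exact subgradients of the realized losses, so it does not cover the mean-square oracle of [2].

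## REFERENCES

[1] J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT, 2008.

[2] K. Antonakopoulos, E. V. Belmega, P. Mertikopoulos. Online and stochastic optimization beyond Lipschitz continuity: A Riemannian approach. ICLR, 2020.

[3] A. Blum, A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.

[4] S. Bubeck. *Introduction to Online Optimization*. Lecture notes, 2011.

[5] S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Online auctions and multi-scale online learning. EC, 2017.

[6] N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.

[7] L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.

[8] T. Cover. Universal portfolios. *Mathematical Finance*, 1991.

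[9] D. Foster, S. Kale, M. Mohri, K. Sridharan. Parameter-free online learning via model selection. NeurIPS, 2017.

[10] P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.

[11] Z. Hu, G. Wang, J. Abernethy. Minimizing dynamic regret on geodesic metric spaces. COLT, 2023.

[12] A. Jacobsen, A. Cutkosky. Parameter-free mirror descent. COLT, 2022.

[13] A. Jacobsen, A. Cutkosky. Unconstrained online learning with unbounded losses. ICML, 2023.

[14] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[15] H. Lu. "Relative continuity" for non-Lipschitz nonsmooth convex optimization using stochastic (or deterministic) mirror descent. *INFORMS Journal on Optimization*, 2019.

[16] T. Minka. Expectation propagation for approximate Bayesian inference. UAI, 2001.

[17] H. Qiu, A. Jacobsen, E. Esposito, M. Zhang. Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902, 2026.

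[18] L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.

[19] Z. Zhang, A. Cutkosky, I. Paschalidis. Unconstrained dynamic regret via sparse coding. NeurIPS, 2023.

[20] Y. Zhou, V. S. Portella, M. Schmidt, N. Harvey. Regret bounds without Lipschitz continuity: Online learning with relative-Lipschitz losses. NeurIPS, 2020.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A ANALYSIS OF THE CHAINED LEARNER

We work in the affine hull of $\mathcal K$. Every $q_j$ has full support, so the smooth convex function $\Lambda$ satisfies
$$\lim_{s\to\infty}\frac{\Lambda(s\lambda)}s=\sum_{j=1}^{J-1}\Big[\sup_{\mathcal K}\langle\lambda_j,\cdot\rangle-\inf_{\mathcal K}\langle\lambda_j,\cdot\rangle\Big]>0\qquad(\lambda\ne0).$$
It therefore has a minimizer. The first-order conditions say that the tilted measures satisfy $\mathbb E_{q_j}[b]=\mathbb E_{q_{j+1}}[a]$ for $1\le j<J$.

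We use two standard facts [14]. Affine images of log-concave measures are log-concave. Also, a real log-concave random variable satisfies $(\mathbb E|Z|^k)^{1/k}\le2k\,\mathbb E|Z|$ for every integer $k\ge1$.

**Lemma A.1.** *Let $Z$ be log-concave with $s=\mathbb E|Z|\le\tau/12$, and let $|H|\le|Z|$. Then*
$$\tau\log\mathbb Ee^{H/\tau}\le\mathbb EH+72s^2/\tau.$$

*Proof.* Since $(2k)^k\le6^kk!$, we have
$$\mathbb Ee^{H/\tau}\le1+\frac{\mathbb EH}\tau+\sum_{k\ge2}\Big(\frac{6s}\tau\Big)^k\le1+\frac{\mathbb EH}\tau+\frac{72s^2}{\tau^2}.$$
Now use $\log(1+z)\le z$. ∎

**Lemma A.2.** *In every round with an update,*
$$\sum_{j=1}^J\tau_j\log\mathbb E_{q_j}e^{H_j/\tau_j}\le\theta(x_t)+2\omega_1.$$

*Proof.* Put $\mu_j=\theta(m_j)\ge0$. We claim that
$$\tau_j\log\mathbb E_{q_j}e^{H_j/\tau_j}\le\frac{\omega_j}2(\mu_{j-1}+\mu_j)+\alpha_j\mu_j-\alpha_{j-1}\mu_{j-1}+2\omega_1\mathbf 1_{\{j=1\}}.\tag{A.1}$$
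Summing (A.1) proves the lemma, because $\alpha_0=\alpha_J=0$.

Suppose first that $j-1$ and $j$ are both tame. Then $\alpha_{j-1}=\alpha_j+\omega_j\le1$. With $Z=\theta(b)-\theta(a)$, definition (2) becomes
$$H_j=(\alpha_j+\omega_j/2)Z-(\omega_j/2)|Z|,$$
so $|H_j|\le|Z|$. Since $\theta\ge0$ and the means match, $s=\mathbb E|Z|\le\mu_{j-1}+\mu_j\le8$. Thus $72s^2/\tau_j\le\omega_js/2$. By Lemma A.1, the left side of (A.1) is at most $(\alpha_j+\omega_j/2)(\mu_j-\mu_{j-1})$, which equals the right side.

Otherwise $H_j=\omega_j+Z$, where $Z=\alpha_j\theta(b)-\alpha_{j-1}\theta(a)$. At most one coefficient is nonzero, and it belongs to a tame index. Hence $s=\mathbb E|Z|\le4$ and $72s^2/\tau_j\le\omega_j$. Lemma A.1 bounds the left side of (A.1) by
$$2\omega_j+\alpha_j\mu_j-\alpha_{j-1}\mu_{j-1}.$$
This proves the claim for $j=1$. For $j\ge2$, one of $\mu_{j-1},\mu_j$ exceeds $4$, so $2\omega_j\le\omega_j(\mu_{j-1}+\mu_j)/2$. ∎

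*Proof of Proposition 1.* Let $\sigma_{t,0}$ be uniform on $\mathcal K$, and put $\nu_j=\sigma_{t,j-1}\otimes\sigma_{t,j}$. Since the partitions are nested, $\nu_j$ changes only when $q_j$ restarts. We track the nonnegative potential
$$\Psi=\sum_{j=1}^J\tau_j\operatorname{KL}(\nu_j\,\|\,q_j),$$
which we set to zero before the first round. Tilting $q_j$ by $H/\tau_j$ changes its term by
$$\tau_j\log\mathbb E_{q_j}e^{H/\tau_j}-\mathbb E_{\nu_j}H.\tag{A.2}$$

*Restarts.* The support of $\nu_j$ has relative volume at least $\varepsilon_j^{2d}$ in $\mathcal K^2$. A restart of $q_j$ therefore increases $\Psi$ by at most $2\tau_jd\log(1/\varepsilon_j)$. The total over all restarts is the last term of (5).

*Matching.* The second marginal of $\nu_j$ is the first marginal of $\nu_{j+1}$. The linear terms in (A.2) thus cancel on summation, and $\Psi$ changes by $\Lambda(\lambda)\le\Lambda(0)=0$.

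*Updates.* The linear terms of (2) cancel in $\sum_j\mathbb E_{\nu_j}H_j$ for the same reason. We have $\phi_1=1\ge y_t$, and for $j\ge2$,
$$\phi_j(a,b)\ge y_t-[y_t-\theta_t(a)]_+-[y_t-\theta_t(b)]_+.$$
Write $e_{t,j}$ for the $t$-th summand of $e_j$. By (A.2) and Lemma A.2, an update decreases $\Psi$ by at least
$$y_t-\min\{\theta_t(x_t),1\}-2\omega_1-\sum_{j\ge2}\omega_j(e_{t,j-1}+e_{t,j}).$$
In a round without an update this quantity is nonpositive, so the same bound holds. Summing over $t$ and using $\Psi\ge0$ gives (5). ∎

## B PROOFS OF THE REGRET BOUNDS

### B.1 Reduction to the auxiliary game

Convexity gives $A_t(x)\ge f_t(X_t)-f_t(x)$. By the envelope condition,
$$f_t(X_t)-f_t(x_0)\le c_t\le A_t(x_0).\tag{B.1}$$
In particular, $c_t$ is finite. Suppose that $W(u_t)\le r$ for all $t$, and put
$$y_t=\frac{f_t(X_t)-f_t(u_t)-c_t+r}{2r}.$$
Then $y_t\le1$ by (B.1). For a learner $i$ of radius $r$, the definitions give
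$$\operatorname{Reg}(u)=\sum_t(Z_{t,i}+c_t)+2r\sum_t\big[y_t-\min\{\theta^r_t(x_{t,i}),1\}\big].\tag{B.2}$$

If $W(a)\le r$ and $w\in\mathcal K_r$, then $f_t(w)\le f_t(x_0)+r\le f_t(a)+2r$. Hence, for $x=(1-\varepsilon)a+\varepsilon w$,
$$y_t-\theta^r_t(x)\le\frac{f_t(x)-f_t(u_t)}{2r}\le\frac{f_t(a)-f_t(u_t)}{2r}+\varepsilon.\tag{B.3}$$

*Proof of Theorem 2.* Take $r=D$, $J=\lceil\log_2(2T/d)\rceil$, weights $\omega_j\propto2^{j/2}$, and partitions with one interval each. Play the learner's proposal. Since $A_t(X_t)=0$, the first sum in (B.2) is nonpositive.

Take every anchor equal to the comparator, and $\varepsilon_j=2^{-j}$. Then $e_j\le T2^{-j}$ by (B.3). Since $\omega_j$ is within a constant factor of $2^{(j-J)/2}$, the right side of (5) is at most
$$CT2^{-J/2}\sum_{j\ge1}2^{-j/2}+Cd\,2^{J/2}\sum_{j\ge1}j2^{-j/2}\le C\sqrt{dT}.$$
The result follows from (B.2). ∎

### B.2 Aggregation

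**Lemma B.1.** *Under (CEW), every learner $i=(r,J)$ satisfies $\sum_t(Z_{t,i}+c_t)\le Cr\sqrt{T\log(2rT)}$.*

*Proof.* Define
$$\Phi_t=\min_{\zeta\in\mathbb R}\Big\{\zeta+\frac1N\sum_ie^{(S_{t,i}-\zeta)/\beta_i}\Big\}.$$
Then $\Phi_0\le1$, and $\zeta_t$ is the minimizer for $\Phi_{t-1}$. Using $\zeta_t$ in $\Phi_t$ gives
$$\Phi_t-\Phi_{t-1}\le\sum_i\pi_{t,i}Z_{t,i}\le A_t(X_t)-c_t=-c_t.$$
Keeping only the $i$-th term of the sum gives $\Phi_T\ge S_{T,i}-\beta_i\log(N\beta_i)$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
$$\sum_t(Z_{t,i}+c_t)\le1+\beta_i\log(N\beta_i)+Tr^2/\beta_i.$$
The claim follows because $\log(N\beta_i)\le C\log(2rT)$ and $\log(2rT)\le CT$. ∎

### B.3 Proof of Theorem 1

Lemma B.1 with $r=1$ gives $\sum_tc_t\le CT$. By (B.1),
$$\operatorname{Reg}(u)\le\sum_tc_t+DT\le CDT.\tag{B.4}$$
This implies (4) if $D>2^T$. Otherwise choose an available radius $r\in[D,2D)$.

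Use the anchors $a_{j,I}=u_{\min I}$ and $\varepsilon_j=1/T$. The partition $\mathcal I_j$ has at most $2^j$ intervals, each with $|I|-1\le T2^{-j}$. The numbers $o_I=\max_{t\in I}\rho(u_{\min I},u_t)$ satisfy $\sum_{I\in\mathcal I_j}o_I^p\le V_p^p$. By (B.3), admissibility and Hölder's inequality,
$$2re_j\le2r+T2^{-j}\sum_{I\in\mathcal I_j}o_I\le2r+TV_p2^{-j/p}.$$

Given $M\in[1,T]$, choose an available $J$ with $M\le2^J\le2M$. Its weights satisfy $2^{j-J-1}\le\omega_j\le2^{j-J}$. In particular, $\omega_j2^{-j/p}\le M^{-1/p}$ and $|\mathcal I_j|/\omega_j\le4M$. Write $\ell=\log T$. Combining (5), (B.2) and Lemma B.1 yields
$$\operatorname{Reg}(u)\le C\Big[\frac{DT}M+\frac{\ell\,TV_p}{M^{1/p}}+MdD\ell^2+D\sqrt{T\log(2DT)}\Big].$$
By (B.4), this inequality also holds for $0<M<1$ and for $M>T$. Taking
$$M=\max\Big\{\frac{\sqrt{T/d}}\ell,\ \Big(\frac{TV_p}{dD\ell}\Big)^{\frac p{p+1}}\Big\}$$
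gives (4). ∎

## C PROOF OF THE LOWER BOUNDS

With full information, a randomized optimizer can be replaced by its mean action given the past losses. By Jensen's inequality, this does not increase its expected loss on any fixed sequence. It therefore suffices to consider deterministic optimizers.

A maximum of finitely many affine functions is $G$-Lipschitz for a Riemannian distance if, at each point, every active piece has dual norm at most $G$. This follows by integration along curves.

### C.1 Constant comparators

On $[0,1]\times[-1,1]^{d-1}$, with coordinates $(s,\xi)$, take
$$g=ds^2+\chi(s)^2|d\xi|^2.$$
Here $\chi$ is smooth and positive, $\chi(0)=d^{-1/2}$, and $\chi(s)=1$ for $s\ge1/4$. Paths through $\{s=0\}$ show that the diameter is at most $4$.

Consider the losses
$$\max\{1/2-s,\ \epsilon\xi_i/4\},\qquad\epsilon\in\{-1,1\}.$$
They are convex and 1-Lipschitz, since the second piece is active only when $s\ge1/4$.

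Use each of $q=\min\{d-1,T\}$ coordinates $\lfloor T/q\rfloor$ times, with independent uniform signs, and use zero losses in any remaining rounds. The optimizer's expected loss is nonnegative. By Khintchine's inequality, the best point with $s=1$ has expected loss at most $-c\sqrt{qT}$. Fix a sequence of signs with at least the expected regret. Multiplying distances and losses by $D/4$ proves Theorem 3a.

### C.2 Moving comparators

Put $M=(TV/(dD))^{p/(p+1)}$. Given part a), it suffices to prove the lower bound $cD\min\{Md,T\}$. Part a) already implies this if $M<1$ or $d>T$. Otherwise set
$$m=\lfloor\min\{M,T/d\}\rfloor,\qquad\eta=md/T\le1,\qquad q=\lfloor d/2\rfloor,\qquad n=d-q-2.$$

**The domain.** We have $n\ge36\log T$. Two independent normalized sign vectors in $\mathbb R^n$ have inner product above $1/3$ with probability at most $e^{-n/18}\le T^{-2}$. Hence there are unit vectors $z_1,\dots,z_m$ with pairwise inner products at most $1/3$. Let
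$$\mathcal X=\mathbb B^n\times[-1,1]^q\times\mathbb B^2,\qquad x=(z,\xi,w).$$
Assign distinct points $w_\epsilon$ of the unit circle to the arrays $\epsilon\in\{-1,1\}^{m\times q}$. Choose $\delta\in(0,1/4)$ so small that each affine function
$$L_\epsilon(w)=1-(1-\langle w_\epsilon,w\rangle)/\delta$$
is negative at all the other assigned points.

**The losses.** For $k\le m$, $i\le q$ and $s=\pm1$, define
$$B_{k,i,s}=\langle z_k,z\rangle-\frac34-\frac{s\xi_i}3,\qquad F_{k,i,s}=\max\Big\{0,\ B_{k,i,s},\ \max_{\epsilon:\,\epsilon_{ki}\ne s}L_\epsilon\Big\}.$$
The losses will be $\frac\eta3(1-\langle z_k,z\rangle)$, with or without an added *penalty* $\frac13F_{k,i,s}$. Write $u^\epsilon_k=(z_k,\epsilon_k,w_\epsilon)$, where $\epsilon_k$ is the $k$-th row of $\epsilon$.

**The metric.** Let $\mathcal A$ be the compact set on which $F_{k,i,s}=B_{k,i,s}$ for some $(k,i,s)$. Let $\mathcal S$ be the union of $\{z=0\}$ and all segments from $(0,0,w_\epsilon)$ to $u^\epsilon_l$. These two compact sets are disjoint:

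- On $\{z=0\}$, every $B_{k,i,s}$ is negative.
- On a segment with $\epsilon_{ki}=s$, we have $B_{k,i,s}\le-1/12$ at both endpoints, whether or not $l=k$.
- On a segment with $\epsilon_{ki}\ne s$, we have $B_{k,i,s}\le7/12<1=L_\epsilon$.

Choose a smooth $\chi\colon\mathcal X\to(0,1]$ equal to $1$ on $\mathcal A$ and to $\eta/\sqrt{q+1}$ on $\mathcal S$. Choose a smooth positive $\psi$ on $[0,1]$ that is constant near $0$, equals $1/\delta$ on $[1-\delta,1]$, and has integral at most $3$. Set
$$g=(\eta^2+\chi^2)|dz|^2+\chi^2|d\xi|^2+\psi(|w|)^2|dw|^2.$$

An active piece $B_{k,i,s}$ has dual norm at most $2$, since $\chi=1$ there. An active piece $L_\epsilon$ has dual norm $1$, since $L_\epsilon\ge0$ forces $|w|\ge1-\delta$. The function $\eta\langle z_k,z\rangle$ has dual norm at most $1$. All the losses are therefore 1-Lipschitz.

Moving $z$, $\xi$ and $w$ to zero, in that order, costs at most $\sqrt2+1+3$. So the diameter is at most $12$. Each of the segments in $\mathcal S$ has length $\sqrt2\,\eta$, so $\operatorname{dist}_g(u^\epsilon_k,u^\epsilon_l)\le3\eta$.

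**The adversary.** Use $m$ phases of $\lfloor T/m\rfloor$ rounds, followed by zero losses. Phase $k$ uses the losses with index $k$. Suppose that the optimizer plays a point with $\langle z_k,z\rangle\ge7/8$, and that some coordinate $i$ is still unused in this phase. Then choose $\epsilon_{ki}$ with $\epsilon_{ki}\xi_i\le0$, and add the penalty indexed by $(k,i,\epsilon_{ki})$. In all other rounds, add no penalty.

Each penalty costs at least $1/24$. If fewer than $q$ penalties occur in a phase, every round of that phase costs at least $\eta/24$. The total loss is thus at least
$$\frac m{24}\min\{q,\ \eta\lfloor T/m\rfloor\}\ge\frac{md}{72}.$$

Complete the array $\epsilon$ arbitrarily. The comparator that uses $u^\epsilon_k$ in phase $k$, and stays put after the last phase, has zero loss. Its $p$-variation is at most $3\eta m^{1/p}\le3V/D$. Multiplying distances and losses by $D/12$ proves Theorem 3b. ∎

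## D PROOF OF THEOREM 4

Use only the radius $r=1$, with $\mathcal K=\mathcal X$, $m_0=0$ and $c_t=0$. The oscillation bound gives $\theta_t\ge0$, $y_t\le1$, (B.3) and (B.4) directly, so the proof of Theorem 1 applies. All $\beta_i$ are equal, and the weights in (CEW) have a closed form. It remains to implement Step 2.

**Approximate matching.** Put $\delta=10^{-3}T^{-3}$. Estimate each mean of each $q_j$ to Euclidean accuracy $\delta$ by an average of points of $\mathcal K$. Let $\Delta_j$ be the resulting estimate of $\mathbb E_{q_j}[b]-\mathbb E_{q_{j+1}}[a]$.

If some $\|\Delta_j\|>4\delta$, apply the tilt with $\lambda_j=-\Delta_j/R^2$ and all other multipliers zero, and repeat. Otherwise let $m_j$ be the estimate of $\mathbb E_{q_j}[b]$. By Hoeffding's lemma, each tilt satisfies
$$\Lambda(\lambda)\le-\frac{\|\Delta_j\|^2}{2R^2}+\frac{\|\Delta_j\|^2}{1200R^2}\le-\frac{4\delta^2}{R^2}.\tag{D.1}$$
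In particular, it decreases $\Psi$.

**Effect on the regret.** In a round with an update, $\theta(x_t)<1$ implies $\theta(0)\le2/\omega_1\le4T$. Since $\theta\ge0$ on $\mathbb B^d$, we get $\|\nabla\theta\|\le4T$.

The true means used in Lemma A.2 lie within $5\delta$ of the corresponding $m_j$. The bounds on $s$ in its two cases become $8.04$ and $4.02$, which still suffice for $\tau_j=1200/\omega_j$. Inequality (A.1) acquires an error of at most $40T\delta$. Since $J\le T$, the right side of (5) increases by less than $1$.

**Number of operations.** Consider $\Psi$ with every $\nu_j$ uniform. It starts at zero and is not increased by restarts. Since $\sum_j\mathbb E_{\nu_j}H_j\ge0$, each update increases it by at most $4$. By (D.1), each learner makes at most $TR^2/\delta^2$ matching tilts in total. We stop matching if this limit is exceeded, which can happen only after an inaccurate estimate.

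Each log-density is therefore an explicit concave function with polynomial description length and polynomial Lipschitz constant. On a body given by a membership oracle and lying between balls of radii $1$ and $\mathcal O(R)$, such a density can be sampled to total variation error $\varepsilon$ in time polynomial in these parameters and $1/\varepsilon$ [14]. By Hoeffding's inequality and a union bound, polynomially many samples make all the estimates accurate with probability at least $1-\gamma$. ∎
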